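# Ignorance or Probability: A Dichotomy for Conditional Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which theories of uncertainty admit a conditional product in the sense of Dawid and Studený. The objects are monotone set functions on finite sets, with values in a partially ordered set of degrees. They may be transported along arbitrary maps, and the product is defined for every compatible pair and respects recoding of variables. No rule for unions or for conditioning is assumed. Suppose that the degrees form a compact connected Hausdorff space, and that Boolean combinations of two independent events act continuously on it. We prove that exactly one of two alternatives holds: either the theory contains the set-theoretic framework, or one fixed function of the degrees turns every object into a probability measure and unconditional independence into stochastic independence. Under a closure condition we obtain two classifications. The theories with a single self-complementary degree and a cancellation law are exactly the powers of probability theory. The theories with real degrees and idempotent disjunction of small degrees are exactly probability, possibility with a continuous t-norm, and their hybrids.

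**Key words:** Conditional product, Cox's theorem, Plausibility measure, Possibility theory, Semi-graphoid, Variation independence.

## 1 MOTIVATION

Dawid and Studený (1999) based conditional independence on an operation that glues two compatible objects along their common part. Their principal examples were probability distributions and sets of possible values, and they proposed looking for such an operation in possibility theory, belief functions and elsewhere. Behind this programme lies a general question: what does the existence of a conditional product force a theory of uncertainty to be?

We show that, for theories described by degrees of events, their two examples cannot be avoided. Under the axioms and continuity assumption of §2, a theory either contains the set-theoretic framework, with its states of total ignorance, or has a probability measure underlying every one of its objects (Theorem 2.1). Degrees need not be numbers, or even comparable, and the degree of a disjoint union need not be a function of the degrees of its parts. With further hypotheses the theory and its product can be identified completely (Theorems 5.1 and 5.2).

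Most earlier work assumes the algebra that is derived here. The theorem of Cox (1946), whose hypotheses are examined by Paris (1994) and Halpern (1999), postulates real conditional degrees and a functional rule for conjunction. Arnborg and Sjödin (2015) allow partially ordered degrees but retain functional rules. Shenoy (1994) and Halpern (2001) obtain the semi-graphoid properties from given algebraic operations. Two results are closer to ours. Van Horn (2017) needs neither a total order nor functional rules; his states of information are propositional formulas, and he obtains the ratio of favourable to possible cases. Bloch and Fritz (2026) show that naturality determines the conditional product when the objects are already known to be probability measures.

Our proof first finds a perfect randomizing device inside the unknown theory. This plays the part of the auxiliary lottery that Anscombe and Aumann (1963) postulate. A symmetry of three-point spaces then yields additivity.

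## 2 CALCULI WITH A CONDITIONAL PRODUCT

This Section sets out the axioms and states the main theorem.

### 2.1 AXIOMS

Let $\Delta$ be a set of *degrees*. For each non-empty finite set $X$ we are given a set $\Upsilon(X)$ of functions $\mu:2^X\to\Delta$, called *objects*.

**O1** If $\mu\in\Upsilon(X)$ and $F:X\to Y$, then the *image* $B\mapsto\mu(F^{-1}B)$ belongs to $\Upsilon(Y)$.

**O2** A one-point set carries exactly one object. Its values on the empty set and on the whole set are distinct degrees, written $0$ and $1$. The map $\mu\mapsto\mu(\{1\})$ is a bijection of $\Upsilon(\{0,1\})$ onto $\Delta$.

**O3** There is a partial order on $\Delta$ for which all objects are monotone.

Thus objects are plausibility measures (Friedman and Halpern 1995). By O2, the degree $a$ of an event determines the degree $\bar a$ of its complement. This is a convention: one can always record the pair of plausibilities of an event and its complement, and discard unused pairs.

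A *variable* $x$ is a map from the sample space $\Omega$ of an object to a finite set. Its *law* $[x]$ is the image of the object. We identify events with their indicators, and write $\omega$ for the identity variable.

Whenever $\phi\in\Upsilon(X\times Y)$ and $\psi\in\Upsilon(Y\times Z)$ have the same image on $Y$, we are given a *conditional product* $\phi\otimes\psi\in\Upsilon(X\times Y\times Z)$. Write $x\perp z\mid y$ if $[x,y,z]=[x,y]\otimes[y,z]$, and omit $y$ when it is constant.

**M1** The images of $\phi\otimes\psi$ on $X\times Y$ and $Y\times Z$ are $\phi$ and $\psi$.

**M2** The relation $x\perp z\mid y$ depends only on the partitions of $\Omega$ generated by the three variables. It is symmetric in $x$ and $z$, satisfies $x\perp y\mid y$, and obeys
$$x\perp(z,w)\mid y\iff x\perp w\mid y\ \text{ and }\ x\perp z\mid(y,w).$$

A system satisfying O1–O3, M1 and M2 is a *calculus*. An *embedding* of calculi is a family of injections between their sets of objects that commutes with images and with $\otimes$. An *isomorphism* is a bijective embedding.

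For coordinate variables, Dawid and Studený (1999, Observation 2.1 and Proposition 2.1) derive M1 and the semi-graphoid rules from their axioms. We take the case in which every compatible pair has a product, and allow arbitrary functions as variables. The domains then form a join semi-lattice, an extension mentioned in their Conclusion.

**Observation 2.1** *Variables that differ only on an event of degree $0$ have the same law.*

**Proof:** Let $u$ indicate that event. It has the law of the constant $0$, so $u\perp u$. Together with $u\perp\omega\mid u$ this gives $u\perp\omega$, and hence $[\omega,u]=[\omega,0]$. The two variables can be written as $F(\omega,u)$ and $F(\omega,0)$. □

**Observation 2.2** *If $\psi\in\Upsilon(Y\times Z)$ has image $[y]$ on $Y$, the sample space can be enlarged to carry a variable $z$ with $[y,z]=\psi$ and $z\perp\omega\mid y$.*

**Proof:** Take $[\omega,y]\otimes\psi$. Its middle coordinate differs from $y(\omega)$ only on an event of degree $0$, so Observation 2.1 applies. □

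A variable adjoined in this way with $y$ constant is called *fresh*. We use routine consequences of M2 without comment. For example, $x\perp z\mid y$ implies $x\perp F(y,z,u)\mid y$ for fresh $u$.

### 2.2 OPERATIONS ON DEGREES

From now on $a\le b$ means that some events $A\subseteq B$ have degrees $a$ and $b$. This relation is antisymmetric by O3. It is transitive because $[A,B]$ and $[B,C]$ can be glued over $B$, after which Observation 2.1 lets us replace $A$ by $A\cap B$ and $C$ by $C\cup B$. Complementation reverses it.

For independent events of degrees $a$ and $b$, let $a\wedge b$, $a\vee b$ and $a\oplus b$ be the degrees of their intersection, union and symmetric difference. These operations are commutative and associative, and the first two are monotone. They need not be lattice operations. Note that $a\oplus0=a$ and $a\oplus1=\bar a$.

A calculus is *continuous* if $\Delta$ is a compact connected Hausdorff space on which $\wedge$ and $\oplus$ are jointly continuous. It is *closed* if, in addition, $\Upsilon(\{1,2,3\})$ is closed in $\Delta^8$. In a closed calculus the relation $\le$ is closed, being a continuous image of this compact set. Monotone nets of degrees therefore converge to their suprema or infima.

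A *coin degree* is a degree $c$ with $a\oplus c=c$ for all $a$. There is at most one, and it satisfies $\bar c=c$, so $c\ne0,1$. An event of degree $c$ is a *coin*.

### 2.3 EXAMPLES AND THE DICHOTOMY

1. The *probabilistic framework* has the product $p(x,y)q(y,z)/p(y)$, with $0/0=0$. Its rational distributions also form a calculus. A *power* of it consists of all families $(p_i)_{i\in I}$, for a fixed non-empty $I$, with operations performed separately for each $i$.

2. The *set-theoretic framework* consists of non-empty subsets, with the relational join as product. Its three degrees are "false", "unknown" and "true". The coin degree is "unknown".

3. *Belief functions* are laws of non-empty random sets. To form a product, make the two random sets conditionally independent given their common projection, and join them. Axiom M2 is inherited from the first two examples.

4. *Possibility theory* consists of the maxitive set functions $\pi$ with values in $[0,1]$, $\pi(\emptyset)=0$ and $\pi(X)=1$. Fix a continuous t-norm $*$, that is, a continuous, monotone, commutative and associative operation with identity $1$. The product is given by
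$$\pi(x,y,z)=\pi(x,y)*k,\quad\text{where }\ \pi(y)*k=\pi(y,z).\tag{1}$$
Such a $k$ exists by continuity, and its choice is immaterial because $\pi(y)$ also divides $\pi(x,y)$. For the resulting independence relation see Vejnarová (1999). Ordinary multiplication gives real-valued $\kappa$-functions.

5. A *hybrid* consists of the pairs $(p,\pi)$ from Examples 1 and 4 such that $\pi(x)=1$ whenever $p(x)>0$, with the two products formed separately. Its degrees form an interval, in which events of probability zero are graded by possibility. Such scales are due to Dubois, Pap and Prade (2000).

A *reading* of a calculus is a map $h:\Delta\to[0,1]$ such that $h\circ\mu$ is a probability measure for every object $\mu$. It is *multiplicative* if $h(a\wedge b)=h(a)h(b)$, so that independent variables become stochastically independent.

**Theorem 2.1** *Every continuous calculus has a coin degree $c$. In any calculus with a coin degree, exactly one of the following holds.*

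**(S)** *The set-theoretic framework embeds in the calculus.*

**(P)** *The calculus has a multiplicative reading.*

*Case (S) occurs if and only if $c\wedge c=c$, and then there is no reading at all. In case (P) the rational probabilistic framework embeds in the calculus.*

The proof occupies §3 and §4.

## 3 COINS AND DICE

In this Section we construct the randomizing device and the two embeddings.

### 3.1 EXISTENCE

**Lemma 3.1** *A continuous calculus has a coin degree.*

**Proof:** A compact Hausdorff commutative monoid has a least ideal, which is a compact topological group (Hofmann and Mostert 1966). Let $G$ be this ideal of $(\Delta,\oplus)$, and let $c$ be its identity. It suffices to show that $G=\{c\}$.

For a continuous character $\chi$ of $G$, the map $\lambda(a)=\chi(a\oplus c)$ is a continuous homomorphism from $\Delta$ to the unit circle. Consider the set of $b$ for which $a\mapsto\lambda(a\wedge b)$ has a continuous logarithm. By compactness, nearby values of $b$ give uniformly close maps, so this set is open and closed. It contains $0$, and hence contains $1$.

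Thus $\lambda=\exp(i\theta)$ with $\theta$ continuous and $\theta(0)=0$. The function $\theta(a\oplus b)-\theta(a)-\theta(b)$ takes values in $2\pi\mathbb Z$, so it vanishes by connectedness. Being additive and bounded, $\theta$ is zero. Characters separate the points of $G$, so $G$ is trivial. □

This argument is an elementary case of Wallace's principle that a compact connected monoid has the cohomology of its least ideal. In the rest of §3 and in §4 we assume only that $c$ exists.

Call $t$ a *die* if $[x,\sigma_x(t)]=[x,t]$ for every variable $x$ independent of $t$, on any enlargement of the space, and every family of permutations $\sigma_x$ of the values of $t$. This is a property of $[t]$. For a binary variable it is the property of the one-time pad.

**Lemma 3.2** *A coin is a die.*

**Proof:** Addition is modulo 2. Let $y,u$ be independent coins. Their joint law is unchanged by complementing either coordinate. So its four points have equal degrees, as do its three-point sets. Its two-point sets are the events $y$, $u$, $u+y$ and their complements, all of degree $c$. The law is therefore invariant under every permutation of the four points. In particular, $u+y\perp y$.

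Now let the coin $u$ be independent of $x$, and let $y$ be a binary function of $x$. We must show that $[x,u+y]=[x,u]$. If $y$ is a coin, then $u+y\perp x\mid y$ and $u+y\perp y$. Hence $u+y$ is a coin independent of $x$, as required.

For general $y$, adjoin a fresh coin $v$. Both $v$ and $y+v$ are coins and are functions of $(x,v)$. Apply the preceding case twice, adding first $v$ and then $y+v$. □

The following is proved in Appendix A.

**Proposition 3.1** *A pair of independent dice is a die. Every non-empty finite set carries exactly one law of a die.*

### 3.2 RANDOMIZATION

Let $k$ be a rational stochastic matrix. We say that $z$ is *drawn from $x$ with kernel $k$* if $z=F(x,t)$ for a fresh die $t$, where $F(x_0,\cdot)$ takes each value $z_0$ on a proportion $k(x_0,z_0)$ of the faces.

The law $[x,z]$ depends only on $[x]$ and $k$. Indeed, two dice can be brought to the same size by appending unused dice, and two choices of $F$ then differ by permutations $\sigma_x$. Since two independent dice form a die, successive draws amount to one draw with the composite kernel.

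For a rational distribution $p$, let $\iota(p)$ be the law of a variable drawn from a constant according to $p$. Then
$$\iota(p)(A)=g(p(A))$$
for a monotone map $g:\mathbb Q\cap[0,1]\to\Delta$. This map satisfies
$$g(\tfrac12)=c,\qquad g(1-r)=\overline{g(r)},\qquad g(rs)=g(r)\wedge g(s).$$
By the symmetry of dice, every reading has $h(g(r))=r$.

**Proposition 3.2** *The map $\iota$ commutes with images and conditional products. If $c\wedge c\ne c$, then $g$ and $\iota$ are injective. If $c\wedge c=c$, then $\iota$ induces an embedding of the set-theoretic framework.*

**Proof:** The assertion about images is immediate. For compatible $p,q$, draw $(x,y)$ according to $p$. Then draw $z$ from $y$ with kernel $q(z\mid y)$, chosen arbitrarily where $q(y)=0$. We have $x\perp z\mid y$, $[y,z]=\iota(q)$ and $[x,y,z]=\iota(p\otimes q)$. So $\iota$ preserves products.

Suppose that $g(s)=g(s')$ with $s<s'$. Drawing from an event of this degree gives
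$$g(\alpha+(\beta-\alpha)s)=g(\alpha+(\beta-\alpha)s')$$
for all rational $\alpha,\beta\in[0,1]$. Given rationals $r\in[\eta,1-\eta]$ and $0<\gamma\le\eta(s'-s)$, take $\beta-\alpha=\gamma/(s'-s)$ and $\alpha=r-(\beta-\alpha)s$. This yields $g(r)=g(r+\gamma)$. Hence $g$ is either injective or constantly $c$ on $(0,1)$. The value $g(\frac14)=c\wedge c$ decides which.

In the constant case, $\iota(p)$ determines and is determined by the support of $p$. Any two compatible sets are the supports of compatible rational distributions, and the support of their product is the join. This gives the embedding. □

## 4 PROBABILISTIC READINGS

Throughout this Section $c\wedge c\ne c$. We construct an expectation that is additive on independent sums, and show that it is then additive on all sums.

### 4.1 COMPARISON OF GAMBLES

A *gamble* is a variable with rational values, on any sample space. Write $f\boxplus v$ for the sum of independent variables with the laws of $f$ and $v$.

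If $0\le f\le1$, let $\delta(f)$ be the degree of an event drawn with probability $f$. It depends only on $[f]$ and is monotone in $f$. Moreover,
$$\delta(f)\le\delta(f')\ \Longrightarrow\ \delta(v\boxplus\lambda f)\le\delta(v\boxplus\lambda f')\tag{2}$$
for rational $\lambda\in[0,1]$ and $0\le v\le1-\lambda$. To see this, use composition of kernels to replace $f$ and $f'$ by events of degrees $\delta(f)$ and $\delta(f')$. These events can be chosen nested, with $v$ fresh, and monotonicity applies.

For arbitrary gambles, write $f\preceq f'$ if
$$\delta(\tfrac12+\varepsilon f)\le\delta(\tfrac12+\varepsilon f')$$
for some rational $\varepsilon>0$ for which both sides are defined. By (2) with $v$ constant, this then holds for all smaller $\varepsilon$. So $\preceq$ is a preorder; let $\approx$ be its equivalence relation. It has the following properties.

**G1** Pointwise inequality implies $\preceq$. For constants, $r\preceq s$ if and only if $r\le s$.

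**G2** If $f\preceq f'$, then $-f'\preceq-f$, $\ \lambda f\preceq\lambda f'$ for rational $\lambda>0$, and $f\boxplus v\preceq f'\boxplus v$.

**G3** If $z$ is drawn from $x$ with kernel $k$, then $F(z)\approx\sum_jk(x,j)F(j)$ for rational-valued $F$.

Here G1 uses the injectivity of $g$ and the antisymmetry of $\le$. The last part of G2 is (2) with $\lambda=\frac12$, and G3 is composition of kernels.

The next lemma connects dependent sums with independent ones.

**Lemma 4.1** *For gambles $f_1,f_2$ on a common space, the gamble*
$$D=(f_1-f_2)\boxplus f_2\boxplus(-f_1)$$
*satisfies $D\approx-D$.*

**Proof:** Adjoin successively fresh copies $f_1',f_2'$ of $f_1,f_2$. Put $F_1=f_1+f_2'$ and $F_2=f_2+f_1'$. These have the same law, and $F_1-F_2$ has the law of $D$.

For small $\varepsilon$, draw $z\in\{1,2,3\}$ with probabilities $\frac13+\varepsilon F_1$, $\frac13+\varepsilon F_2$ and the remainder. The events $z=1$ and $z=2$ have equal degrees. Every non-trivial subset of a three-point set is a point or the complement of a point. Hence $[z]$ is invariant under exchanging $1$ and $2$.

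The gamble $1_{z=1}-1_{z=2}$ therefore has the same law as its negative. By G3 it is equivalent to $\varepsilon D$, and G2 completes the proof. □

### 4.2 PROOF OF THE DICHOTOMY

Define
$$\overline E(f)=\inf\{r\in\mathbb Q:f\preceq r\},\qquad \underline E(f)=\sup\{r\in\mathbb Q:r\preceq f\}.$$
By G1, $\min f\le\underline E(f)\le\overline E(f)\le\max f$. By G2, both functionals are positively homogeneous, $\underline E(f)=-\overline E(-f)$, and $E=\overline E$ satisfies
$$\underline E(f)\le E(f\boxplus v)-E(v)\le\overline E(f)\quad\text{for all }f,v.\tag{3}$$

**Proposition 4.1** *Readings exist, and every extreme point of the compact convex set of readings is multiplicative.*

**Proof:** We use the Markov–Kakutani theorem: commuting continuous affine self-maps of a non-empty compact convex subset of a locally convex Hausdorff space have a common fixed point.

The real functions $E$ on $\approx$-classes that satisfy (3) and $E(0)=0$ form such a set under pointwise convergence. The maps
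$$(T_vE)(f)=E(f\boxplus v)-E(v)$$
preserve it, and $T_vT_w=T_{v\boxplus w}$. A common fixed point is additive for $\boxplus$ and lies between $\underline E$ and $\overline E$. (This step is the sandwich theorem of Kaufman (1966).)

The $\boxplus$-additive functions between these bounds again form a compact convex set. It is preserved by the commuting maps $E\mapsto E(\lambda\,\cdot)/\lambda$, for non-zero rational $\lambda$. So we may choose $E$ homogeneous, and in particular odd.

Lemma 4.1 now gives $E(D)=0$, that is,
$$E(f_1-f_2)=E(f_1)-E(f_2)$$
for all gambles on a common space. Put $h(a)=E(1_A)$, where $A$ is any event of degree $a$. Then $h$ is a reading.

Let $h$ be an extreme reading and suppose that $0<h(b)<1$. The map $h_b(a)=h(a\wedge b)/h(b)$ is a reading, obtained by conditioning on a fresh event of degree $b$. Since $h=h(b)h_b+h(\bar b)h_{\bar b}$, extremality gives $h_b=h$. If $h(b)$ is $0$ or $1$, the equation $h(a\wedge b)=h(a)h(b)$ is automatic. □

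The last paragraph is the familiar argument that pure states of a commutative algebra are multiplicative.

**Proof of Theorem 2.1:** Combine Lemma 3.1 with Propositions 3.2 and 4.1; extreme readings exist by the Krein–Milman theorem. It remains to see that (S) excludes a reading. Under any embedding, a full three-point set becomes an object in which all points and all pairs have the same degree. No probability measure has this property. □

## 5 TWO CLASSIFICATIONS

A reading need not preserve conditional independence (Example C.1). In this Section we identify calculi in which it does, using the following criterion.

**Lemma 5.1** *Let $h$ be a multiplicative reading of a calculus with a coin degree. Suppose that $a=b$ whenever $0<h(a)<1$ and every multiplicative reading takes equal values at $a$ and $b$. Then $h$ carries $\otimes$ to the probabilistic conditional product.*

**Proof:** Let $x\perp z\mid y$ under $\mu$, and put $P=h\circ\mu$. Fix values $x_0,y_0,z_0$, and let $C=\{y=y_0\}$ and $B=C\cap\{z=z_0\}$. We may assume that $P(B)>0$. Adjoin fresh events $V_1,V_2$ of degrees $\mu(C)\wedge c$ and $\mu(B)\wedge c$. Put $B_1=B\cap V_1$ and $B_2=C\cap V_2$.

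Every multiplicative reading gives $(y,B_1)$ and $(y,B_2)$ the same distribution. Consider corresponding events of these two pairs. Either they are the same event of $y$, or each contains exactly one of $B_i$ and $C\setminus B_i$. In the second case their $P$-probability lies strictly between $0$ and $1$. The hypothesis therefore gives $[y,B_1]=[y,B_2]$.

Both $B_i$ are independent of $x$ given $y$, so $[x,y,B_1]=[x,y,B_2]$. Evaluating $P(\{x=x_0\}\cap B_i)$ yields
$$P(x_0,y_0,z_0)P(y_0)=P(x_0,y_0)P(y_0,z_0).\qquad\square$$

### 5.1 FAMILIES OF PROBABILITIES

**Theorem 5.1** *A closed calculus is isomorphic to a power of the probabilistic framework if and only if:*

*(i) $c$ is the only degree equal to its complement;*

*(ii) $a\wedge c\le b\wedge c$ implies $a\le b$.*

**Proof:** Powers clearly satisfy both conditions. Conversely, (ii) excludes $c\wedge c=1\wedge c$, so we are in case (P).

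*Step 1: $g(r)\to0$ as $r\downarrow0$.* Let $e$ be this limit, and let $c^-\le c\le c^+$ be the one-sided limits of $g$ at $\frac12$. We have
$$(c\vee g(s))\wedge g(1-t)=g\big(\tfrac12(1+s)(1-t)\big).$$
Let $s\downarrow0$, first with $t=s$ and then with $t=s^2$. The left side has the same limit in both cases, so $c^-=c^+=c$. Hence $\bar e\wedge c=c^-=1\wedge c$, and (ii) gives $e=0$.

*Step 2: if $h(a)\le h(b)$ for all multiplicative readings, then $a\le b$.* By Proposition 4.1 and Krein–Milman, the inequality holds for all readings.

By (i), $f\approx-f$ implies $f\approx0$. In particular $f\boxplus(-f)\approx0$, so the classes of gambles form a group. By Lemma 4.1, the class of $f_1-f_2$ is the difference of the classes. Thus the group is a rational vector space, on which $\overline E$ is sublinear.

Take events $A,B$ of degrees $a,b$ on one space, and put $f=1_A-1_B$. The Hahn–Banach theorem gives a linear $E\le\overline E$ with $E(f)=\overline E(f)$. Since also $E\ge\underline E$, it defines a reading. Hence $\overline E(f)\le0$, and
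$$(1-r)1_A\preceq(1-r)1_B+r\quad\text{for rational }0<r<1.$$

For $0\le v\le1$ we have $\delta(v/2)=\delta(v)\wedge c$ and $\delta((1+v)/2)=\delta(v)\vee c$. Take $\varepsilon=2^{-n}$ in the definition of $\preceq$, and cancel using (ii) and its complemented form. We obtain
$$a\wedge g(1-r)\le b\vee g(r).\tag{4}$$
Now let $r\downarrow0$.

*Step 3: identification of $\Delta$.* Let $H$ be the compact Hausdorff space of multiplicative readings, and put $\hat a(h)=h(a)$. By Step 2, $a\mapsto\hat a$ is an order embedding of $\Delta$ in $C(H,[0,1])$.

Its image is uniformly closed. Indeed, suppose that $\hat a_n$ converges uniformly, and let $a$ be a cluster point of $(a_n)$ in $\Delta$. Given $r$, Step 2 shows that (4) holds for the pair $(a_n,a_m)$ when $n,m$ are large. By closedness it holds for $(a,a_m)$ and $(a_m,a)$. So $(1-r)|\hat a-\hat a_m|\le r$, and $\hat a$ is the limit.

We now use a theorem of von Neumann and Jewett (Jewett 1963): a uniformly closed subset of $C(H,[0,1])$ that separates points, contains the constant $\frac12$, and is closed under products and $F\mapsto1-F$ is the whole set. Thus $\Delta\cong C(H,[0,1])$.

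Increasing nets in $\Delta$ have suprema, so $C(H)$ is Dedekind complete. Hence $H$ is extremally disconnected (Stone 1949), and is the Stone space of its algebra of clopen sets. These sets correspond to the degrees with $a\wedge a=a$, which form a compact Boolean ring under $\oplus$ and $\wedge$. A compact Hausdorff semisimple ring is a product of finite simple rings (Kaplansky 1947), so this ring is $2^I$ for some set $I$. Therefore $H$ is the Stone–Čech compactification of the discrete set $I$, and restriction to $I$ identifies $\Delta$ with $[0,1]^I$.

*Step 4: identification of the objects.* The map $\mu\mapsto(h\circ\mu)_{h\in I}$ is injective and commutes with images. It commutes with $\otimes$ by Lemma 5.1.

Given distributions $(p_i)$ on $\{1,\dots,n\}$, take independent events $A_j$ with degrees $\big(p_i(j\mid\{j,\dots,n\})\big)_{i\in I}$. Undefined entries are set to $1$, and $A_n$ is the whole space. The index of the first event that occurs has a law mapped to $(p_i)$. So the map is onto. □

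### 5.2 REAL DEGREES

Call a continuous calculus *scalar* if $\Delta$ is the real interval $[0,1]$ and all objects are monotone for its usual order. By the intermediate value theorem, every $a$ numerically below $b$ has the form $b\wedge k$. So the usual order coincides with that of §2.2, and $\wedge$ is a continuous t-norm.

Put $e=\inf_{r>0}g(r)$, and call the degrees $a\le e$ *small*. We have $e\le c$, with equality in case (S). Continuity gives $e\wedge e=e$. Writing a small $a$ as $e\wedge k$, we obtain
$$a\wedge b=a\quad\text{whenever }a\le e\le b.\tag{5}$$
In particular, the small degrees are exactly those unchanged by conjunction with a coin.

**Proposition 5.1** *A scalar calculus in case (P) has a unique reading $h$. It equals $0$ on $[0,e]$ and $1$ on $[\bar e,1]$, and maps $(e,\bar e)$ homeomorphically onto $(0,1)$. It preserves conditional products, and every probability distribution has the form $h\circ\mu$.*

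**Proof:** For real $r\in(0,1)$, let $g^-(r)$ and $g^+(r)$ be the one-sided limits of $g$. By continuity, $g^\pm(rs)=g^\pm(r)\wedge g^\pm(s)$. The two functions agree outside a countable set, and every $r\in(0,1)$ is a product of two numbers of $(0,1)$ outside that set. So they agree everywhere.

Hence $g$ extends to an increasing homeomorphism of $(0,1)$ onto $(e,\bar e)$. A reading is monotone and inverts $g$, which determines it as stated. It is multiplicative by Theorem 2.1, and Lemma 5.1 applies. Every distribution is obtained as in Step 4 above. □

The following is proved in Appendix B.

**Proposition 5.2** *Suppose that a closed scalar calculus has $a\vee a=a$ for all small $a$. Then $\pi=\min(\mu,e)$ is maxitive for every object $\mu$.*

**Theorem 5.2** *A closed scalar calculus has $a\vee a=a$ for all small $a$ if and only if it is isomorphic to the probabilistic framework, to possibility theory with a continuous t-norm, or to a hybrid.*

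**Proof:** These calculi have the stated property. For the converse, $e=0$ gives the probabilistic framework by Proposition 5.1. Assume that $e>0$, and regard $[0,e]$ as a possibility scale with t-norm $\wedge$. By (5), $\pi=\mu\wedge e$, so $\pi$ is multiplicative on independent events.

In case (S), $\mu(A)$ is determined by $\pi(A)$ and $\pi(A^c)$. In case (P) it is determined by these together with $P(A)$, where $P=h\circ\mu$. Also, $P(A)>0$ implies $\pi(A)=e$. It remains to identify the product and the range.

Let $x\perp z\mid y$, with $B\subseteq C$ as in Lemma 5.1 but with no restriction on $P(B)$. Choose $k\le e$ such that $\pi(C)\wedge k=\pi(B)$. Adjoin fresh events $V_1,V_2$ of degrees $e,k$, and put $B_1=B\cap V_1$ and $B_2=C\cap V_2$. For both $i$,
$$\pi(B_i)=\pi(B),\qquad\pi(C\setminus B_i)=\pi(C),$$
and in case (P) also $P(B_i)=0$. By maxitivity, $[y,B_1]=[y,B_2]$. Hence $[x,y,B_1]=[x,y,B_2]$, and evaluating $\pi$ on $\{x=x_0\}\cap B_i$ gives (1).

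Finally, prescribe $\pi$ on a set $X$, and in case (P) a distribution $p$ supported where $\pi=e$. In case (S), let $v$ be a constant of possibility $e$. In case (P), let $v$ take values in the support of $p$ and have reading $p$. Adjoin a fresh die $t$ on $X$ and fresh events $U_j$ of degrees $\pi(j)$, for $j\in X$. The variable equal to $t$ when $U_t$ occurs, and to $v$ otherwise, realizes the prescription. □

## 6 CONCLUSION

Every continuous calculus is tied to one of the two frameworks from which the theory of conditional products began, and the equation $c\wedge c=c$ decides which. Possibility theory and belief functions fall on the set-theoretic side. Theorem 5.2 also addresses the first problem area listed by Dawid and Studený: under its hypotheses both maxitivity and the t-norm product are forced.

There are three limits to these results.

1. Objects must be determined by the degrees of events. General sets of distributions and hyper Markov laws are not covered.
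2. The reading in Theorem 2.1 is not asserted to be continuous, and it cannot always be chosen to preserve conditional independence (Example C.1).
3. The set-theoretic side is not completely classified. Example C.2 shows that the idempotence hypothesis of Theorem 5.2 is not automatic.

## A PROOF OF PROPOSITION 3.1

Let $t,t'$ be independent dice, jointly independent of $x$. Then $t\perp(x,t')$ and $t'\perp(x,t)$. So $[x,t,t']$ is invariant under any transposition of two points that differ only in $t$, or only in $t'$. These transpositions generate all permutations that preserve $x$. Hence $(t,t')$ is a die.

If both dice take values in $\mathbb Z_n$, then $[t]=[t+t']=[t']$. This proves uniqueness.

For existence on $n\ge2$ points, use independent coins to form a die $s$ on a set $S$ with $|S|\ge n$. Let $x$ be independent of $s$, with arbitrary law. For each $i\in S$ choose an $n$-element subset $S_i$ containing $i$. Let $q_i$ collapse $S_i$ to a point, and put $y_i=q_i(s)$.

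Adjoin variables $s_i$ in turn, each with $[y_i,s_i]=[y_i,s]$ and independent of everything earlier given $y_i$. By Observation 2.1 we may assume that $q_i(s_i)=y_i$ everywhere. Put $r_i=(x,s,(s_j)_{j\ne i})$. Every $y_j$ is a function of $s$, so repeated use of M2 gives
$$s_i\perp r_i\mid y_i,\qquad x\perp(s,(s_j)_{j\in S}).$$

We claim that, for distinct $\alpha,\beta\in S_i$ and any event $R$ of $r_i$, exchanging the values $\alpha,\beta$ of $s_i$ on $R$ preserves $[r_i,s_i]$.

Adjoin a fresh coin $u$. Define $s'$ to equal $s_i$ when $s_i\notin\{\alpha,\beta\}$, and otherwise to equal $\alpha$ or $\beta$ according as $u$ is $0$ or $1$. Since $s_i$ is a die, $(\alpha\,\beta)^u s_i$ has law $[s_i]$. Replacing $u$ by $u+1_{s_i=\beta}$ turns this variable into $s'$. So $[s']=[s_i]$ by Lemma 3.2.

Also $q_i(s')=y_i$ and $s'\perp r_i\mid y_i$, whence $[r_i,s']=[r_i,s_i]$. Complementing $u$ on $R$ preserves $[r_i,s_i,u]$ and exchanges $\alpha,\beta$ in $s'$ on $R$. This proves the claim.

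Choose bijections $b_i:S_i\to\mathbb Z_n$, and put $t=b_i(s_i)$ on $\{s=i\}$. Then $t\perp x$, and $[t]$ does not depend on the choice of $x$. Apply the claim for each $i$, with $R=\{x=x_0,s=i\}$. It follows that any two values of $t$ can be exchanged on $\{x=x_0\}$ without changing $[x,t]$. So $t$ is a die. □

## B PROOF OF PROPOSITION 5.2

We use (5) throughout. The complement of a small degree is at least $c$, and hence at least $e$.

Suppose that disjoint events $A,B$ have
$$l=\max(\pi(A),\pi(B))<m=\pi(A\cup B).$$
After intersection with a fresh event of degree $e$, we may assume that $\mu(A\cup B)=m\le e$.

Adjoin a fresh event $U$ of degree $l$ and a fresh coin. Outside $A\cup B$, assign $U$ to $A$ or to $B$ according to the coin. Each enlarged event has degree at least $l\wedge c\wedge\bar m=l$ and at most $l\vee l=l$. Their union has degree $m\vee l=m$.

Thus an event $Y$ of degree $m$ splits into two parts of equal degree $l<m$. By closedness, choose such a splitting with $l$ minimal for this $m$. Call $S\subseteq Y$ *balanced* if both $S$ and $Y\setminus S$ have degree $l$. All balanced events have the same joint law with $Y$.

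*Step 1: if $S_1,S_2$ are balanced and $S_1\perp S_2\mid Y$, then $\mu(S_1\cup S_2)=l$.* Choose $k\le e$ with $m\wedge k=l$. Adjoin fresh coins $W_1,W_2$ and fresh events $U_1,U_2$ of degree $k$.

Both $S_i\cap W_i$ and $Y\cap U_i$ have degree $l$, and their complements in $Y$ have degree $m$. So they have the same joint law with $Y$. In each of the two constructions, the events for $i=1,2$ are independent given $Y$. Hence
$$\mu\big((S_1\cap W_1)\cup(S_2\cap W_2)\big)=m\wedge(k\vee k)=l.$$
The event on the left contains $(S_1\cup S_2)\cap W_1\cap W_2$, whose degree is $\mu(S_1\cup S_2)$. This proves the step.

*Step 2: in the same situation, $[Y,S_1\triangle S_2,S_2]=[Y,S_1,S_2]$.* The two events cut $Y$ into four cells. Their joint law is unchanged by complementing either event within $Y$. So the cells have equal degrees, and unions of three cells have degree $l$.

Likewise $S_1\triangle S_2$ and its complement in $Y$ have equal degrees. These are at most $l$, and hence equal $l$ by minimality. Thus the degree of a union of cells depends only on their number. All other events of $(Y,S_1,S_2)$ are complements of such unions. Every permutation of the cells therefore preserves the law.

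*Step 3: let $S,Z$ be balanced, let $Y,Z$ be events of $x$, and let $S\perp x\mid Y$. Then $S\triangle Z$ is balanced and $S\triangle Z\perp x\mid Y$.* By Step 2 it is balanced and independent of $Z$ given $Y$. It is also independent of $x$ given $(Y,Z)$. Now apply M2.

*Step 4: the contradiction.* Take balanced $S_1,S_2,S$, mutually independent given $Y$, and a fresh coin $W$. Put $x=(Y,S_1,S_2,W)$, so that $S\perp x\mid Y$.

For each of the four cells $C$, let $R$ be whichever of $S_1$ and $Y\setminus S_1$ misses $C$, and put $Z=R\cup(C\cap W)$. This event is balanced: it lies between $R$ and a union of three cells, while $Y\setminus Z$ lies between $(Y\setminus R)\setminus W$ and $Y\setminus R$.

Apply Step 3 with $R$ and then with $Z$, for each cell in turn. Since $R\triangle Z=C\cap W$, it follows that $S\triangle(Y\cap W)$ is balanced. But this event is $Y\cap(S\triangle W)$, and $S\triangle W$ is a coin independent of $Y$ by Lemma 3.2. Its degree is therefore $m\wedge c=m>l$, a contradiction. □

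## C TWO EXAMPLES

**Example C.1** *There is a closed calculus in case (P) in which no reading preserves conditional independence.*

Let an object on $X$ be a symmetric probability distribution $p$ on $X\times X$. Give $A$ the degree $(p(A\times A),p(A^c\times A^c))$. The degrees of points and pairs determine $p$. A variable $x$ is thus an exchangeable pair $(x_1,x_2)$, and we use the probabilistic conditional product given $(y_1,y_2)$. The axioms are inherited from probability, and the first marginal is a multiplicative reading.

Let $y_1,y_2$ be independent fair bits, and put $(x_1,x_2)=(y_2,y_1)$. Then $x\perp x\mid y$. The law $[x,y]$ is invariant under complementing both variables, and the event $x=y$ has the same degree as its complement. So every reading makes $(x,y)$ uniform on four points, where $x\perp x\mid y$ fails.

**Example C.2** *There is a closed scalar calculus that does not satisfy the idempotence hypothesis of Theorem 5.2.*

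Take all monotone subadditive functions $\nu:2^X\to[0,\infty]$ with $\nu(\emptyset)=0$ and $\nu(X)=\infty$. The degree of $A$ is $(\nu(A),\nu(A^c))$. At least one entry is infinite, so the degrees form an interval. In analogy with the gluing of metrics (Flori and Fritz 2016), put
$$(\phi\otimes\psi)(C)=\min\{\phi(A)+\psi(B):C\subseteq(A\times Z)\cup(X\times B)\},$$
where $A\subseteq X\times Y$ and $B\subseteq Y\times Z$.

Suppose that $A,B$ cover $C=A_0\times Z$, and let $Y'$ be the projection of $A_0\setminus A$ on $Y$. Then $Y'\times Z\subseteq B$, so compatibility gives $\psi(B)\ge\phi(A_0\setminus A)$. This and symmetry prove M1. The product is then the greatest object with the given images.

Relabelling values, or adding unused ones, does not affect the formula. Symmetry is clear, and $x\perp y\mid y$ holds because that joint law is determined by its two images. If $C$ does not involve some coordinate of $Z$, then neither does the least admissible $B$ for a given $A$. So deleting that coordinate sends $\phi\otimes\psi$ to $\phi\otimes\psi'$, where $\psi'$ is the corresponding image of $\psi$. Maximality now gives $(\phi\otimes\psi')\otimes\psi=\phi\otimes\psi$, and M2 follows.

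The operations on degrees are finite minima of sums, hence continuous, and the defining conditions on $\nu$ are closed. Here $c=e=(\infty,\infty)$. For $0<s<\infty$, the small degree $a=(s,\infty)$ has $a\vee a=(2s,\infty)\ne a$.
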